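\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[skip=0.6\baselineskip,indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cnorm}[1]{\lVert#1\rVert_{C^1}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\Ada}{\textnormal{\textsc{AdaDPO}}}
\newcommand{\PrivRange}{\textnormal{\textsc{PrivRange}}}
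\newcommand{\TruncMean}{\textnormal{\textsc{TruncatedMean}}}

\title{A Short Proof of the Optimal Rates for Adaptive Private $k$-PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From independent random matrices $A_1,\dots,A_n\in\R^{d\times d}$ with mean $\Sigma$, the private algorithm \Ada{} of D\"ungler and Sanyal estimates the top-$k$ eigenspace of $\Sigma$ at a rate that is optimal in $d$ and $k$. Their proof rests on a long Frobenius-norm analysis of Oja's algorithm, whose hardest part follows the iterate from a random start to a neighborhood of the target. We give a short proof that never follows this trajectory. We run the same updates from the true eigenspace, where a local estimate suffices, and recover the randomly started run from a Schur complement identity. The argument also removes a factor $k/\zeta^2$ from the burn-in of Oja's algorithm, where $\zeta$ is the failure probability, and the corresponding factors from the sample-size condition of \Ada. Three small slips in the printed utility theorem and its algorithm are corrected along the way.
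\end{abstract}

\section{Introduction}

In stochastic $k$-PCA one observes independent symmetric matrices with a common mean $\Sigma$ and looks for the span of the $k$ leading eigenvectors of $\Sigma$. A differentially private method for this task is \emph{adaptive} if the noise it adds shrinks with the fluctuations of the samples. Liu, Kong, Jain and Oh~\cite{LKJO} gave such a method for $k=1$. D\"ungler and Sanyal extended it to general $k$, first by deflation~\cite{DS25} and then, with the optimal dependence on $k$, by the block algorithm \Ada~\cite{DS}.

The main result of~\cite{DS} is the utility guarantee for \Ada, their Theorem~2. It is deduced from a convergence theorem for Oja's algorithm, labeled ``Main theorem, Frobenius form'', which takes up their Appendices~E and~F. Following Huang, Niles-Weed and Ward~\cite{HNW}, that proof tracks the tangent of the angle between the iterate and the target. At a random start this matrix is large, and a Taylor expansion of one step is not obviously valid. To justify it, the proof bounds the tangent against a doubly indexed family of products of possible future updates, through a recursion on high moments. The family must be finite, so the update law is replaced by a finitely supported law with the same mean, and a coupling transfers the result back.

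\textbf{Our Contributions} We prove both theorems without product families, discretization or moment recursions. Oja's algorithm multiplies a Gaussian matrix by an independent matrix $P$. The identity~\eqref{eq:key} below writes the result in terms of a \emph{reference run}, started at the target itself, and the derivative of that run with respect to its starting point. The reference run stays near the target by Azuma's inequality. Its derivative decays geometrically by a second-moment computation. Both facts come from one local expansion, Lemma~\ref{lem:step}. The only outside inputs are four standard tail bounds, listed in Appendix~\ref{app:prelim}.

The random start now costs only logarithmic factors, which improves the sample size.

\begin{corollary}[Special case of Theorem~\ref{thm:utility}]
Suppose Assumption~\ref{ass:A} holds with $V,M=\tilde O(d)$ and $K,\gamma,\kappa=O(1)$. If $n\gtrsim dk/\eps$, then with probability at least $1-1/n$ the output of \Ada{} satisfies
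\[
\norm{Q_TQ_T^\top-V_kV_k^\top}_F\le\tilde O\Big(\sqrt{\frac{dk}{n}}+\frac{dk}{\eps n}\Big).
\]
\end{corollary}

For failure probability $\zeta$, the condition in~\cite{DS} is $n\gtrsim dk^2/\zeta^2+dk^{3/2}/(\eps\zeta)$.

Section~\ref{sec:problem} sets up the model and states the results on Oja's algorithm. Section~\ref{sec:ada} recalls \Ada{} and states its guarantee, and Section~\ref{sec:related} discusses earlier work. Appendix~\ref{app:compare} compares our statements with those of~\cite{DS}. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:oja}.

\section{Problem Formulation}\label{sec:problem}

Let $\Sigma$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and gap $\Delta:=\lambda_k-\lambda_{k+1}>0$, and put $\kappa:=\lambda_1/\Delta\ge1$. The columns of $V_k$ are its $k$ leading eigenvectors, and the columns of $U$ are the others. We write $\norm{E}_{(2,k)}$ for the maximum of $\norm{EQ}_F$ over $d\times k$ matrices $Q$ with orthonormal columns, so that $\norm E_2\le\norm E_{(2,k)}\le\sqrt k\norm E_2$. A \emph{standard Gaussian} matrix has i.i.d.\ $\mathcal N(0,1)$ entries, and $\GOE_d$ is the law of $(Z+Z^\top)/\sqrt2$ for standard Gaussian $Z\in\R^{d\times d}$.

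The privacy parameters are $\eps\in(0,1]$ and $\delta\in(0,1)$, and the failure probability is $\zeta\in(0,1)$. The notation $\tilde O$ hides a factor polylogarithmic in $ndk/(\delta\zeta)$, and $n\gtrsim x$ means that $n$ exceeds $x$ by a sufficiently large such factor. Hidden constants may depend on the tail exponent $a$ below and on the constants in the algorithm. The data model is that of~\cite{DS}.

\begin{assumption}[Data model]\label{ass:A}
The symmetric matrices $A_1,\dots,A_n$ are independent, and for every $i$:
\begin{itemize}
\item[\textbf{A.1}] $\E A_i=\Sigma$.
\item[\textbf{A.2}] $\norm{A_i-\Sigma}_{(2,k)}\le\lambda_1M$ almost surely.
\item[\textbf{A.3}] $\norm{\E(A_i-\Sigma)^2}_2\le\lambda_1^2V$.
\item[\textbf{A.4}] For all unit vectors $u,v$,
\[
\E\exp\bigg[\Big(\frac{|u^\top(A_i-\Sigma)v|^2}{K^2\lambda_1^2\norm{H_u}_2}\Big)^{1/(2a)}\bigg]\le2 .
\]
\end{itemize}
Here $K\ge1$, $a>0$, and $H_u:=\lambda_1^{-2}\E[(A_i-\Sigma)uu^\top(A_i-\Sigma)]$ is common to all $i$. Put $\gamma^2:=\max_{\norm u_2=1}\norm{H_u}_2$.
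\end{assumption}

\subsection{Theoretical Warmup}

Oja's algorithm~\cite{Oja}, with learning rates $\eta_t>0$ and noise matrices $E_t$, is the iteration
\begin{equation}\label{eq:oja}
Q_t=\QR\big((I+\eta_t(\Sigma+E_t))\,Q_{t-1}\big).
\end{equation}
For $Z\in\R^{d\times k}$, the \emph{tangent matrix} $w(Z):=U^\top Z(V_k^\top Z)^{-1}$ depends only on the column span of $Z$. We set $\norm{w(Z)}_F=\infty$ if $V_k^\top Z$ is singular. For $Q$ with orthonormal columns, $U^\top Q=w(Q)V_k^\top Q$ gives
\begin{equation}\label{eq:dist}
\norm{QQ^\top-V_kV_k^\top}_F=\sqrt2\,\norm{U^\top Q}_F\le\sqrt2\,\norm{w(Q)}_F .
\end{equation}

After $N$ steps from $Q_0=\QR(Z)$, the iterate spans the columns of $PZ$, where $P$ is the product of the $N$ update matrices in~\eqref{eq:oja}. Write $P=(P_{ij})$ and $Z=\binom{Z_1}{Z_2}$ in blocks in the basis $[V_k\ U]$, and let $S:=P_{22}-P_{21}P_{11}^{-1}P_{12}$ be the Schur complement. The lower block of $PZ$ is $P_{21}P_{11}^{-1}$ times its upper block, plus $SZ_2$. Hence, whenever the inverses exist,
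\begin{equation}\label{eq:key}
\boxed{\;w(PZ)=w(PV_k)+S\,Z_2\,\big(Z_1+P_{11}^{-1}P_{12}Z_2\big)^{-1}P_{11}^{-1}.\;}
\end{equation}
The first term is the outcome of the reference run from $V_k$. Taking $Z=\binom IW$ with $W\to0$ shows that $X\mapsto SXP_{11}^{-1}$ is the derivative of that outcome with respect to the starting tangent matrix. The matrix in parentheses is a shifted Gaussian, so its inverse is polynomially bounded with high probability, whatever the shift. It is therefore enough to understand~\eqref{eq:oja} near $V_k$.

We do so in the following model, where $\E_{t-1}$ denotes conditional expectation given $\cF_{t-1}$.

\begin{assumption}[Noisy Oja model]\label{ass:B}
The matrices $E_1,\dots,E_N$ are adapted to a filtration $(\cF_t)$. For deterministic $\eta_t>0$, $\mu\ge0$ and $\xi\in(0,1/3]$, put
\[
h_t:=\eta_t\Delta,\qquad r_t:=\mu\sqrt{\eta_t/\Delta},\qquad\Gamma:=\sum_{t\le N}h_t,\qquad c_0:=10^{-6}.
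\]
\begin{itemize}
\item[\textbf{B.1}] $\norm{E_t}_{(2,k)}\le\mu$ and $\norm{\E_{t-1}E_t}_{(2,k)}\le\mu\sqrt{h_t}$ almost surely.
\item[\textbf{B.2}] $\eta_t\lambda_1\le1/4$ for all $t$, and $\eta_{t-1}\le(1+h_t/4)\eta_t$ for $t\ge2$.
\item[\textbf{B.3}] $\sum_{t\le N}\exp(-c_0/r_t^2)\le\xi$.
\end{itemize}
\end{assumption}

Here $h_t$ is the contraction per step, and $r_t$ is the error at which contraction and noise balance. The small bias allowed in B.1 will absorb a truncation.

\begin{proposition}[Warm start]\label{prop:warm}
Let Assumption~\ref{ass:B} hold and let $Q_0$ be $\cF_0$-measurable.
\begin{itemize}
\item[(i)] Outside an event of probability at most $2\xi$, if $\norm{w(Q_0)}_F\le1$ then $\norm{w(Q_t)}_F\le\norm{w(Q_0)}_F+\frac12$ for all $t\le N$.
\item[(ii)] Outside an event of probability at most $4\xi$, if $\norm{w(Q_0)}_F\le1$ then
\[
\norm{w(Q_N)}_F\le e^{-\Gamma/2}+224\,r_N\sqrt{\log(1/\xi)} .
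\]
\end{itemize}
\end{proposition}

\begin{proposition}[Random start]\label{prop:random}
Let Assumption~\ref{ass:B} hold with $\Gamma\ge\log(23dk^3/\xi^3)$. Let $Q_0=\QR(Z)$, with $Z$ standard Gaussian and independent of $(E_1,\dots,E_N)$. Then $\norm{w(Q_N)}_F\le1$ with probability at least $1-4\xi$.
\end{proposition}

Applying one proposition after the other gives the Frobenius-form main theorem of~\cite{DS}, with a shorter burn-in. The updates need not be symmetric or i.i.d.

\begin{theorem}[Oja's algorithm in Frobenius norm]\label{thm:oja}
Let $E_1,\dots,E_n$ be adapted, with $\E_{t-1}E_t=0$ and $\norm{E_t}_{(2,k)}\le\mu$. Let $Q_0=\QR(Z)$, with $Z$ standard Gaussian, $\cF_0$-measurable and independent of $(E_1,\dots,E_{n_0})$, where $n_0<n$. Let $L\ge\log(d(23k/\zeta)^3)$ and $c_\eta\ge8$. For a sufficiently large absolute constant $C$, suppose that
\[
n_0\ge L\max\Big\{4\kappa,\ \frac{C\mu^2}{\Delta^2}\log\frac{8n_0}\zeta\Big\},\qquad
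\beta\ge c_\eta\max\Big\{4\kappa,\ \frac{C\mu^2}{\Delta^2}\log\Big(e+\frac{c_\eta\mu^2}{\Delta^2\zeta}\Big)\Big\}.
\]
Take $\eta_t=L/(\Delta n_0)$ for $t\le n_0$, and $\eta_t=c_\eta/(\Delta(\beta+t-n_0))$ for $t>n_0$. Then, with probability at least $1-\zeta$,
\[
\norm{Q_nQ_n^\top-V_kV_k^\top}_F\le\sqrt2\Big(\frac{\beta+1}{\beta+n-n_0}\Big)^{c_\eta/2}+317\,\frac\mu\Delta\sqrt{\frac{c_\eta\log(8/\zeta)}{\beta+n-n_0}} .
\]
\end{theorem}

\section{Adaptive Private Oja's}\label{sec:ada}

Algorithm~\ref{alg:ada} recalls \Ada{} from~\cite{DS}, where its privacy is proved. The samples are split into $T$ batches of size $B$. We ignore rounding, so that $n=BT$, and put $\ell:=\log(ndk/\zeta)$. The algorithm has three subroutines.

\textbf{Private histogram}~\cite{KV}. With budget $(\eps',\delta')$, add independent $\mathrm{Laplace}(2/\eps')$ noise to the count of each nonempty bin. Discard the noisy counts below $1+(2/\eps')\log(2/\delta')$ and return the bin with the largest remaining one. If none remains, the histogram \emph{fails}. A returned bin is always nonempty. By the Laplace tail bound,
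\begin{equation}\label{eq:hist}
\Pr(\text{failure})\le p\quad\text{if some bin holds at least }1+(2/\eps')\log\big(2/(\delta'p)\big)\text{ points.}
\end{equation}

\textbf{\PrivRange.} Pair up the $B/2$ input matrices and divide the difference of each pair by $\sqrt2$. Split the results into $m=C_1\log(2T/(\delta\zeta))/\eps$ groups of size $b=B/(4m)$, where $C_1$ is a large constant. For each group and each of the $k$ column positions, compute $\norm{b^{-1}\sum yy^\top}_2$, where $y$ runs over the group's columns in that position. The \emph{statistic} of the group is the largest of these $k$ numbers. Run the histogram on the statistics, with budget $(\eps,\delta)$ and bins $\{0\}$ and $[2^{j/4},2^{(j+1)/4})$, $j\in\mathbb Z$. Output twice the left endpoint of the returned bin.

\textbf{\TruncMean.} For each of the $dk$ entries, run the histogram on its $B/2$ values, with budget $(\eps/(2dk),\delta/(2dk))$ and bins of width $\widehat\Lambda_t^{1/2}$ (single points if $\widehat\Lambda_t=0$). Truncate the values to within $R_t$ of the left endpoint of the returned bin, and average them.

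\begin{algorithm}[ht]
\caption{\Ada~\cite{DS}}\label{alg:ada}
\begin{algorithmic}[1]
\State $Q_0\gets\QR(Z)$ with $Z\in\R^{d\times k}$ standard Gaussian
\For{$t=1,\dots,T$, writing $Q=Q_{t-1}$ and $\Pi=I-QQ^\top$,}
\If{$t\le T_0$}\Comment{Phase I}
\State $\bar Y\gets$ mean over batch $t$ of the $A_iQ$, each clipped to Frobenius norm $R$
\State $\sigma_t\gets2R\sqrt{2\log(1.25/\delta)}/(B\eps)$
\Else\Comment{Phase II}
\State $\widehat\Lambda_t\gets\PrivRange$ of the $A_iQ$ in the first half of batch $t$
\State $R_t\gets3K\widehat\Lambda_t^{1/2}\ell^a$
\State $\bar Y\gets\TruncMean$ of the $A_iQ$ in the second half of batch $t$
\State $\sigma_t\gets8R_t\sqrt{2dk\log(2.5/\delta)}/(B\eps)$
\EndIf
\State Draw $N_t\sim\GOE_k$ and a standard Gaussian $N_t'\in\R^{d\times k}$
\State $Q_t\gets\QR\big(Q+\eta_t\big[\frac12Q(Q^\top\bar Y+\bar Y^\top Q)+\Pi\bar Y+\sigma_t(QN_t+\Pi N'_t)\big]\big)$
\EndFor
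\State\Return $Q_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Utility of Algorithm~\ref{alg:ada}]\label{thm:utility}
Let Assumption~\ref{ass:A} hold. For constants $C_R\ge2^a$ and $C_T\ge72$, set
\[
R=C_R\lambda_1\sqrt{dk}\,(K\gamma\ell^a+1),\qquad T=\lceil C_T\kappa\log n\rceil,\qquad T_0=\lceil T/2\rceil,\qquad\eta_t=\frac1{4\lambda_1}.
\]
Suppose that $n\ge1/\zeta$ and
\begin{equation}\label{eq:n}
n\gtrsim\max\Big\{\kappa^2kV,\ \ \kappa^{3/2}\sqrt k\,M,\ \ \kappa^{3/2}\frac{(K\gamma+1)dk}\eps,\ \ \kappa\frac{K^2d}\eps\Big\}.
\end{equation}
Then, with probability at least $1-\zeta$,
\[
\norm{Q_TQ_T^\top-V_kV_k^\top}_F\le\tilde O\Big(\kappa\sqrt{\frac{kV}n}+\kappa^{3/2}\frac{\sqrt k\,M}n+\kappa^{3/2}\frac{K\gamma dk}{\eps n}\Big)+\sqrt2\,n^{-C_T/24}.
\]
\end{theorem}

\begin{remark}
The rate is that of~\cite[Theorem~2]{DS}. The first three terms of~\eqref{eq:n} are smaller than theirs by factors $k/\zeta^2$, $\sqrt k/\zeta$ and $\sqrt k/\zeta$. In three places we follow what their proof uses, which differs from what is printed. The condition $K^2d/\eps$ is imposed on each batch, which gives the factor $\kappa$ in the last term of~\eqref{eq:n}. The remainder $n^{-C_T/24}$, an arbitrarily small power of $n$, is displayed. The logarithm in $R_t$ uses the failure probability of one call. Appendix~\ref{app:compare} shows that the statement is false without either of the first two corrections, and that the third changes only a constant.
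\end{remark}

\section{Related Work and Conclusion}\label{sec:related}

\textbf{Related Work.} The algorithm, and the observation that its noise acts as a GOE perturbation, are due to D\"ungler and Sanyal~\cite{DS}. So is the idea of using Hilbert-space martingale bounds to obtain the Frobenius rate with exponential tails. Our Lemma~\ref{lem:clip} reproves their range and no-clipping estimates along the same lines, which go back to~\cite{LKJO}.

The tangent matrix and its one-step expansion are standard~\cite{AL,HNW}. Unrolling the expansion and applying a martingale inequality, as we do for Proposition~\ref{prop:warm}, is the approach of Liang et al.~\cite{LGWLL} and of Xu and Li~\cite{XL} for rank-one updates. All these works follow the randomly started iterate, and their conditions for Oja's algorithm carry extra powers of $k$ and $1/\zeta$. Allen-Zhu and Li~\cite{AL} remove a factor $k$ for rank-one updates by changing the algorithm.

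Treating the whole run as one power step on an independent Gaussian is the viewpoint of Jain et al.~\cite{JJKNS} for $k=1$. Gu, Kumar, Tian and Yang~\cite{GKTY} use it in a short gap-free analysis, also for $k=1$. Closest in aim is the work of Pham, Rinaldo and Sarkar~\cite{PRS}, who carry this viewpoint to $k>1$ through the $k$th exterior power and an anti-concentration bound there. Their convergence theorem for Oja's algorithm concerns i.i.d.\ rank-one updates and loses a factor $k^{1+o(1)}\mathrm{poly}(1/\zeta)$ in the squared error, so it does not yield the theorems above.

The identity~\eqref{eq:key} is a form of the classical fact that one particular solution linearizes a Riccati equation; see~\cite{DH} for related formulas. We have not seen it used to remove the global phase from the analysis of Oja's algorithm.

\textbf{Open Problems and Conclusion.} Global convergence of Oja's algorithm follows from local estimates at the target, and this gives a short proof of the utility of \Ada. The tangent-space refinement in~\cite{DS} has a separate local proof, which we have not revisited. Our reference run needs an eigengap to stay in place. It would be interesting to find a version of~\eqref{eq:key} for gap-free $k$-PCA with general updates, a case left open in~\cite{GKTY}.

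\appendix

\section{Math Preliminaries}\label{app:prelim}

The following bounds hold for every $x>0$.

\begin{fact}[Azuma's inequality in Hilbert space, {\cite[Theorem~3.5]{Pin}}]\label{f:azuma}
If $u_1,\dots,u_t$ are martingale differences in a Euclidean space with $\norm{u_s}\le c_s$ for constants $c_s$, then $\Pr\big(\norm{\sum_su_s}>(2x\sum_sc_s^2)^{1/2}\big)\le2e^{-x}$.
\end{fact}

\begin{fact}[Shifted Gaussian matrices, {\cite[Theorem~3.3]{SST}}]\label{f:sst}
If $Z\in\R^{k\times k}$ is standard Gaussian and $A$ is any fixed matrix, then $\Pr\big(\norm{(Z+A)^{-1}}_2\ge x\big)\le2.35\sqrt k/x$.
\end{fact}

\begin{fact}[Matrix Bernstein, {\cite[Theorem~1.4]{Tropp}}]\label{f:bern}
If $X_1,\dots,X_b\in\R^{d\times d}$ are independent, symmetric and centered, with $\norm{X_i}_2\le\rho$ and $\norm{\E X_i^2}_2\le v$, then $\Pr\big(\norm{b^{-1}\sum_iX_i}_2>\sqrt{2vx/b}+\rho x/b\big)\le2de^{-x}$.
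\end{fact}

\begin{fact}[Norm of the GOE, {\cite[Theorem~II.11]{DSz}}]\label{f:goe}
If $G\sim\GOE_d$, then $\Pr(\norm G_2>2\sqrt d+x)\le2e^{-x^2/4}$.
\end{fact}

\section{Comparisons to Prior Work}\label{app:compare}

Nothing in this appendix is used in the proofs.

\paragraph{Comparison to the Frobenius-form theorem of~\cite{DS}.}
Their $M,\rho_k,\delta$ are our $\mu,\Delta,\zeta$. Their schedule is that of Theorem~\ref{thm:oja} with an $L$ that is at least $2\log(Cdk/\zeta^2)$ for a large constant $C$, and hence at least $\log(d(23k/\zeta)^3)$. Their lower bounds on $n_0$ and $\beta$ imply ours, and the noise term in their bound on $n_0$ has an additional factor of order at least $k/\zeta^2$. Up to an absolute constant in the second term, our error bound is at most theirs.

\paragraph{The batch-size condition.}
Theorem~2 of~\cite{DS} prints $n\gtrsim K^2d/\eps$, whereas their analysis of \PrivRange{} requires $B\gtrsim K^2d/\eps$. If $K^2=\tilde O(\sqrt\kappa\,k^{3/2}/\zeta)$, and in particular if $K=\tilde O(1)$, their printed conditions imply all of ours. In general the factor $\kappa$ is needed.

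To see this, take $d=2$, $k=a=\eps=1$, $\zeta=1/2$, $\delta=1/n$, $\kappa=n^{0.6}$ and $J=\lceil n^{0.9}\rceil$. Let $A_i=\mathrm{diag}(1,1-1/\kappa)\pm10^{-j_i}I$, with independent uniform signs and $j_i$ uniform on $\{0,\dots,J-1\}$. Assumption~\ref{ass:A} holds with $M=1$, $V=\gamma^2\in[1/J,2/J]$ and $K=2\sqrt J$. Every printed lower bound on $n$ is then $O(n^{0.9})$, so the printed hypotheses hold. Since $B^2=o(J)$, the $j_i$ in the first adaptive batch are distinct with probability $1-o(1)$. In that case the statistic of a group is within a factor $2$ of $100^{-j}/(2b)$, where $j$ is the group's smallest exponent. The $O(\log n)$ statistics thus occupy distinct bins, each of which survives with probability $\delta/4$. So \PrivRange{} fails with probability $1-o(1)$, whatever the learning rates.

\paragraph{The remainder.}
The proof in~\cite{DS} produces a term $\sqrt2e/n$ and absorbs it into the rate. Our smaller remainder is absorbed whenever $M\ge n^{1-C_T/24}$, but it cannot always be dropped. If $A_i\equiv\mathrm{diag}(2,1)$ and $k=1$, the rate is zero. Yet Phase~I almost surely ends with nonzero error, and the noiseless steps of Phase~II, with positive learning rates, cannot remove it exactly. Xu and Li~\cite{XL} make a similar observation without privacy.

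\paragraph{The threshold.}
The pseudocode in~\cite{DS} has $\log^a(Bdk/(2\zeta))$ in $R_t$. In their no-clipping lemma, the $\zeta$ in this expression is the failure probability of one call, which is $\zeta/(2T)$. Substituting it gives $\ell^a$. Condition~\eqref{eq:n} implies $8T\le B^2$, so the two logarithms differ by a factor of at most $3$. Our proof also applies to the printed formula with its leading constant $3$ raised to $3^{a+1}$.

\section{Proofs}\label{app:proofs}

\subsection{Utility of Algorithm~\ref{alg:ada}}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
\emph{Reduction to Oja's algorithm.} Complete a fixed $Q$ to an orthogonal matrix $O$. Then $O^\top(QN_t+\Pi N'_t)$ is distributed as the first $k$ columns of a $\GOE_d$ matrix. By orthogonal invariance, so is $O^\top GQ$ for $G\sim\GOE_d$. We may therefore generate the noise of round $t$ as $\sigma_tG_tQ_{t-1}$, with a fresh $G_t\sim\GOE_d$. Let $\cF_t$ be generated by $Z$ and all samples and randomness of the first $t$ rounds.

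Let $X_t$ be the mean of $A_i-\Sigma$ over the $B$ or $B/2$ samples averaged in round $t$, and put
\[
x:=6\lambda_1\big(\sqrt{V\ell/B}+M\ell/B\big),\qquad g:=2\sqrt d+3\sqrt\ell .
\]
By Facts~\ref{f:bern} and~\ref{f:goe}, each of the events $\norm{X_t}_2>x$ and $\norm{G_t}_2>g$ has probability at most $2e^{-2\ell}$. Let $\sigma_{\rm I}$ be the noise level of Phase~I, and let $\sigma_{\rm II}$ be that of Phase~II when $\widehat\Lambda_t=3\lambda_1^2\gamma^2$. For $t$ in Phase $j\in\{{\rm I},{\rm II}\}$, define
\[
E_t:=X_t\one\{\norm{X_t}_2\le x\}+\min\{\sigma_t,\sigma_j\}\,G_t\one\{\norm{G_t}_2\le g\},
\]
with $\sigma_t:=0$ once a histogram has failed.

On the event of Lemma~\ref{lem:clip} below, $\sigma_t\le\sigma_j$ and $\bar Y=(\Sigma+X_t)Q$ in every round. Then $Q^\top\bar Y$ is symmetric, so the bracket in the update equals $(\Sigma+X_t+\sigma_tG_t)Q$. Hence, except with probability $2\zeta/3+4Te^{-2\ell}$, the algorithm coincides with the iteration~\eqref{eq:oja} driven by $(E_t)$ from the same $Q_0$. We analyze that iteration without conditioning on any event.

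\emph{Assumption~\ref{ass:B} holds in each phase}, with $\mu_j:=\sqrt k(x+\sigma_jg)$, $h=1/(4\kappa)$ and $\xi:=\zeta/n$. The norm bound in B.1 and condition B.2 are immediate. The second term of $E_t$ is conditionally centered, because $G_t$ has a symmetric law and is independent of $(\cF_{t-1},\sigma_t)$. Also $X_t$ is centered and independent of $\cF_{t-1}$, with $\norm{X_t}_2\le\lambda_1M$. So
\[
\norm{\E_{t-1}E_t}_2=\big\lVert\E\big[X_t\one\{\norm{X_t}_2>x\}\big]\big\rVert_2\le2\lambda_1Me^{-2\ell}\le x/n\le x\sqrt h,
\]
which gives B.1. With $\theta_{\rm I}:=K\gamma+1$ and $\theta_{\rm II}:=K\gamma$, we have $\sigma_j=\tilde O(\lambda_1\theta_j\sqrt{dk}/(B\eps))$. Since $1/B=\tilde O(\kappa/n)$, the value of $r_t$ in Phase $j$ is
\begin{equation}\label{eq:r}
r_j=\frac{\sqrt\kappa\,\mu_j}{2\lambda_1}=\tilde O\Big(\kappa\sqrt{\frac{kV}n}+\kappa^{3/2}\frac{\sqrt k\,M}n+\kappa^{3/2}\frac{\theta_jdk}{\eps n}\Big).
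\end{equation}
By~\eqref{eq:n}, $r_j^2\le c_0/(2\ell)$. The sum in B.3 is thus at most $ne^{-2\ell}\le\xi$.

\emph{Conclusion.} In Phase~I the noise level is deterministic, so $(E_1,\dots,E_{T_0})$ is independent of $Z$. There $\Gamma=T_0/(4\kappa)\ge9\log n\ge\log(23dk^3/\xi^3)$, using $dk^3\le n^2$ and $\xi\ge n^{-2}$. Proposition~\ref{prop:random} gives $\norm{w(Q_{T_0})}_F\le1$. In Phase~II we have $\Gamma\ge T/(12\kappa)$, so Proposition~\ref{prop:warm}(ii) gives
\[
\norm{w(Q_T)}_F\le n^{-C_T/24}+224\,r_{\rm II}\sqrt{\log(n/\zeta)} .
\]
The claim follows from~\eqref{eq:dist} and~\eqref{eq:r}. The total failure probability is at most $2\zeta/3+4Te^{-2\ell}+8\xi\le\zeta$.
\end{proof}

\subsection{No clipping}

\begin{lemma}\label{lem:clip}
Under the hypotheses of Theorem~\ref{thm:utility}, with probability at least $1-2\zeta/3$, no histogram fails, no sample is altered by clipping or truncation, and $\widehat\Lambda_t\le3\lambda_1^2\gamma^2$ for all $t>T_0$.
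\end{lemma}

\begin{proof}
Fix a round and condition on the earlier ones. Let $\Lambda:=\lambda_1^2\max_q\norm{H_q}_2\le\lambda_1^2\gamma^2$, where $q$ runs over the columns of $Q=Q_{t-1}$. By the definition of $H_q$, A.4 and Markov's inequality, each entry $Y$ of $(A_i-\Sigma)Q$ satisfies
\begin{equation}\label{eq:tail}
\E Y^2\le\Lambda,\qquad\Pr\big(|Y|>K\sqrt\Lambda\,s^a\big)\le2e^{-s}\quad(s>0).
\end{equation}
Call an event \emph{rare} if it has probability $O(e^{-2\ell})$. Over the whole run we exclude $O(ndk)$ rare events, at a total cost of $O(\zeta/n)$.

\emph{Phase I.} By~\eqref{eq:tail} with $s=2\ell$, outside rare events $\norm{A_iQ}_F\le\lambda_1\sqrt k+\sqrt{dk\Lambda}\,K(2\ell)^a\le R$.

\emph{The range.} A column $y$ formed by \PrivRange{} in the position of $q$ has $\E yy^\top=\lambda_1^2H_q$. Put $\rho:=2dK^2\Lambda(4\ell)^{2a}$ and $\tilde y:=y\one\{\norm y_2^2\le\rho\}$. By~\eqref{eq:tail}, $\Pr(\tilde y\ne y)\le4de^{-4\ell}$, so this event is rare, and $\E\norm y_2^4=O(d^2K^4\Lambda^2)$. Cauchy--Schwarz and $dK^2\le n$ give
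\[
\norm{\E yy^\top-\E\tilde y\tilde y^\top}_2=O\big(dK^2\Lambda\sqrt d\,e^{-2\ell}\big)\le\Lambda/8 .
\]
Apply Fact~\ref{f:bern} to the matrices $\tilde y\tilde y^\top-\E\tilde y\tilde y^\top$, with norm bound $\rho$ and variance bound $\rho\Lambda$. Since $b\gtrsim K^2d$, their mean over a group has norm at most $\Lambda/8$ outside a rare event. All $m$ statistics then lie in $[3\Lambda/4,5\Lambda/4]$. This interval meets at most four bins, so one bin holds at least $m/4$ points. By~\eqref{eq:hist}, for large $C_1$ the histogram fails with probability at most $\zeta/(10T)$. Otherwise it returns a bin that meets the interval, and so $\Lambda\le\widehat\Lambda_t\le3\Lambda$.

\emph{The centers.} Condition also on such a value of $\widehat\Lambda_t$, and fix an entry. By Chebyshev's inequality, each of its $B/2$ values is within $2\widehat\Lambda_t^{1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, at least half of them are, except with probability $e^{-B/16}$. These values meet at most five bins, so one bin holds at least $B/20\gtrsim dk/\eps$ points. By~\eqref{eq:hist}, failure of this histogram is rare.

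\emph{The truncation.} Over the whole run, \TruncMean{} sees at most $ndk/4$ values. By~\eqref{eq:tail} with $s=\ell$, all of them are within $K\sqrt\Lambda\,\ell^a$ of their means, except with probability $\zeta/2$. A returned bin contains one of the values of its entry. Every other value of that entry is therefore within $2K\sqrt\Lambda\,\ell^a+\widehat\Lambda_t^{1/2}\le R_t$ of the left endpoint, and is not altered.

The failure probabilities sum to $\zeta/2+\zeta/10+O(\zeta/n)\le2\zeta/3$.
\end{proof}

\section{A local analysis of Oja's algorithm}\label{app:oja}

We work in the basis $[V_k\ U]$, which changes neither the norms nor the law of $Z$. Under Assumption~\ref{ass:B} we have $h_t\le1/4$, $r_t\le\sqrt{c_0}=10^{-3}$ and $\eta_t\mu=r_t\sqrt{h_t}$. In particular every update matrix is invertible.

\subsection{The one-step decomposition}

Write $I+\eta_t\Sigma=\mathrm{diag}(D_1,D_2)$. One step maps a tangent matrix $W$ to $\varphi_t(W)$, and a noiseless step maps it to $\cL_tW$, where
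\[
\varphi_t(W):=w\Big((I+\eta_t(\Sigma+E_t))\tbinom IW\Big),\qquad\cL_tW:=D_2WD_1^{-1}.
\]
By B.2, the linear map $\cL_t$ contracts the Frobenius norm:
\begin{equation}\label{eq:contract}
\norm{\cL_t}\le\frac{1+\eta_t\lambda_{k+1}}{1+\eta_t\lambda_k}=1-\frac{h_t}{1+\eta_t\lambda_k}\le1-\tfrac45h_t .
\end{equation}
For a matrix-valued function $f$ on the ball $\mathcal B:=\{W:\norm W_F\le2\}$, with derivative $f'$, let
\[
\cnorm f:=\sup_{W\in\mathcal B}\norm{f(W)}_F+\sup_{W\in\mathcal B,\ \norm X_F=1}\norm{f'(W)[X]}_F .
\]
By the product rule, $\cnorm{fg}\le\cnorm f\cnorm g$ for pointwise matrix products. This lets us bound a step and its derivative at once.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:B}, the map $\varphi_t$ is defined on $\mathcal B$, and $\psi_t:=\varphi_t-\cL_t$ satisfies
\[
\cnorm{\psi_t}\le32\,r_t\sqrt{h_t},\qquad\cnorm{\E_{t-1}\psi_t}\le48\,r_th_t .
\]
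\end{lemma}

\begin{proof}
Drop the index $t$. Let $J_1(W)$ and $J_2(W)$ be the upper and lower blocks of $\eta E\binom IWD_1^{-1}$, and put $\Psi(W):=J_2(W)-(\cL W)J_1(W)$. Since $\norm{D_1^{-1}}_2\le1$ and $\cnorm\cL\le3$,
\[
\cnorm{J_1},\ \cnorm{J_2}\le4\eta\norm E_{(2,k)}\le\tfrac12,\qquad\cnorm\Psi\le16\eta\norm E_{(2,k)} .
\]
So $I+J_1$ is invertible on $\mathcal B$, and $\varphi(W)=(\cL W+J_2)(I+J_1)^{-1}=\cL W+\Psi(I+J_1)^{-1}$. The Neumann series gives
\[
\cnorm{\psi-\Psi}\le\cnorm\Psi\sum_{j\ge1}\cnorm{J_1}^j\le128\eta^2\mu^2=128r^2h .
\]
Hence $\cnorm\psi\le16r\sqrt h+128r^2h\le32r\sqrt h$. As $\Psi$ is linear in $E$, B.1 gives $\cnorm{\E_{t-1}\Psi}\le16\eta\mu\sqrt h=16rh$. Hence $\cnorm{\E_{t-1}\psi}\le16rh+128r^2h\le48rh$.
\end{proof}

\subsection{Warm start}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Let $W_t:=w(Q_t)$, let $\tau$ be the first $t\ge0$ with $\norm{W_t}_F>2$, and put $u_s:=\psi_s(W_{s-1})\one\{\tau\ge s\}$. On the event $\tau\ge t$,
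\begin{equation}\label{eq:unroll}
W_t=\cL_t\cdots\cL_1W_0+Y_t,\qquad\text{where}\quad Y_t:=\sum_{s\le t}\cL_t\cdots\cL_{s+1}u_s .
\end{equation}
Fix $t$ and let $\omega_s:=\prod_{s<j\le t}(1-h_j/2)\le1$. By B.2, $r_{j-1}\le(1+h_j/8)r_j$. With~\eqref{eq:contract} this gives
\[
\norm{\cL_t\cdots\cL_{s+1}}\,r_s\le\omega_sr_t,\qquad\text{while}\qquad\sum_{s\le t}\omega_sh_s=2\sum_{s\le t}(\omega_s-\omega_{s-1})\le2 .
\]
Split $u_s$ into $\E_{s-1}u_s$ and a martingale difference, and apply Lemma~\ref{lem:step}. The conditional means contribute at most $48r_t\sum_s\omega_sh_s\le96r_t$ to $\norm{Y_t}_F$. The martingale terms of $Y_t$ are bounded by $c_s=64r_t\omega_s\sqrt{h_s}$, and $\sum_sc_s^2\le2(64r_t)^2$. By Fact~\ref{f:azuma},
\begin{equation}\label{eq:Y}
\Pr\big(\norm{Y_t}_F>224\,r_t\sqrt x\big)\le2e^{-x}\qquad(x\ge1).
\end{equation}
Take $x=c_0/r_t^2$ and sum over $t$ using B.3. Except with probability $2\xi$, we get $\norm{Y_t}_F\le1/2$ for all $t$. If also $\norm{W_0}_F\le1$, then~\eqref{eq:unroll} gives $\norm{W_t}_F\le\norm{W_0}_F+1/2<2$ whenever $t\le\tau$. So $\tau>N$, which proves~(i). For~(ii), also apply~\eqref{eq:Y} with $t=N$ and $x=\log(1/\xi)$, and note that $\norm{\cL_N\cdots\cL_1}\le e^{-\Gamma/2}$.
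\end{proof}

\subsection{Random start}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $W_t$ and $\tau$ now refer to the reference run, which uses the same $E_t$ and starts at $V_k$, so that $W_0=0$. Let $\mathcal G$ be the event that $\norm{W_t}_F\le1/2$ for all $t\le N$. By Proposition~\ref{prop:warm}(i), $\Pr(\mathcal G)\ge1-2\xi$. On $\mathcal G$ the block $P_{11}$ is invertible and $\norm{w(PV_k)}_F\le1/2$. It remains to bound the second term of~\eqref{eq:key}.

For a fixed direction $X_0\in\R^{(d-k)\times k}$, define $X_t:=\varphi_t'(W_{t-1})[X_{t-1}]\one\{\tau\ge t\}$. Substitute $\varphi_t'=\cL_t+\psi_t'$ and expand the square. By~\eqref{eq:contract} and Lemma~\ref{lem:step},
\[
\E_{t-1}\norm{X_t}_F^2\le\Big(\big(1-\tfrac45h_t\big)^2+96r_th_t+32^2r_t^2h_t\Big)\norm{X_{t-1}}_F^2\le(1-h_t)\norm{X_{t-1}}_F^2 .
\]
Hence $\E\norm{X_N}_F^2\le e^{-\Gamma}\norm{X_0}_F^2$. On $\mathcal G$, the chain rule identifies $X_N$ with the derivative of $W\mapsto w(P\binom IW)$ at $0$ in the direction $X_0$. By~\eqref{eq:key}, this is $SX_0P_{11}^{-1}$. Summing over the matrix units $X_0=e_ie_j^\top$ gives
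\[
\E\big[\one_{\mathcal G}\,\norm S_F^2\,\norm{P_{11}^{-1}}_F^2\big]\le dk\,e^{-\Gamma}.
\]
Both $P$ and $\mathcal G$ are determined by $E_1,\dots,E_N$, so they are independent of $Z$. Averaging $\norm{SZ_2}_F^2$ over $Z_2$ gives $k\norm S_F^2$. Now apply Markov's inequality, and then Fact~\ref{f:sst} conditionally on $E_1,\dots,E_N$ and $Z_2$. On $\mathcal G$, outside two events of probability at most $\xi$ each,
\[
\norm{SZ_2}_F\,\norm{P_{11}^{-1}}_F\le\sqrt{dk^2e^{-\Gamma}/\xi},\qquad
\big\lVert(Z_1+P_{11}^{-1}P_{12}Z_2)^{-1}\big\rVert_2\le2.35\sqrt k/\xi .
\]
The second term of~\eqref{eq:key} therefore has Frobenius norm at most $2.35\sqrt{dk^3e^{-\Gamma}/\xi^3}\le2.35/\sqrt{23}<1/2$. So $\norm{w(Q_N)}_F=\norm{w(PZ)}_F\le1$.
\end{proof}

\subsection{The Frobenius-norm theorem}

\begin{proof}[Proof of Theorem~\ref{thm:oja}]
We check Assumption~\ref{ass:B} in each phase, with $\xi=\zeta/8$. Condition B.1 is given.

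For $t\le n_0$ we have $\eta_t\lambda_1=L\kappa/n_0$ and $r_t^2=L\mu^2/(\Delta^2n_0)$, so the lower bound on $n_0$ gives B.2 and B.3. Also $\Gamma=L\ge\log(23dk^3/\xi^3)$. By Proposition~\ref{prop:random}, $\norm{w(Q_{n_0})}_F\le1$ except with probability $\zeta/2$.

Index the remaining steps by $j=t-n_0\le N:=n-n_0$. Then $h_j=c_\eta/(\beta+j)$ and $r_j^2=c_\eta\mu^2/(\Delta^2(\beta+j))$. Condition B.2 holds because $\beta\ge4c_\eta\kappa$ and $\eta_{j-1}/\eta_j\le1+2/(\beta+j)\le1+h_j/4$. With $\nu:=c_0\Delta^2/(c_\eta\mu^2)$, the sum in B.3 is at most
\[
\sum_{j\ge1}e^{-\nu(\beta+j)}\le e^{-\nu\beta}/\nu\le\xi,
\]
by the lower bound on $\beta$. Finally $\Gamma\ge c_\eta\log\frac{\beta+N}{\beta+1}$. Proposition~\ref{prop:warm}(ii) and~\eqref{eq:dist} give the stated bound, except with a further probability $\zeta/2$.
\end{proof}

\end{document}
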